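\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newcommand{\method}{\textsf{FOLR}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Round Complexity of Federated Learning\\ with Nonsmooth, Nonconvex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning algorithms try to save communication rounds by selecting devices carefully, training locally, and re-weighting the updates they receive. We determine how much all of these together can achieve for general Lipschitz losses, which may be nonconvex and nonsmooth. Suppose that $K$ devices from a large population take part in each round, the model has $d$ parameters, the initial loss gap is $\Delta$, and the local gradients have mean square at most $G^2$. Up to logarithmic factors, the optimal number of rounds to reach a $(\delta,\eps)$-Goldstein stationary point is
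\[
\frac{\Delta}{\delta\eps}\Big(\frac{G^2}{K\eps^2}+\min\Big\{\frac{G^2}{\eps^2},\,d^{1/3}\Big\}\Big).
\]
We attain this rate with an algorithm, called \method{}, that samples devices uniformly, requests one gradient from each, and re-weights the gradients at the server. The matching lower bound holds for every randomized algorithm, with any selection rule, any aggregation rule and polynomially many local steps, in every dimension above a polylogarithmic threshold. The two bounds also determine the parallel oracle complexity of nonsmooth nonconvex optimization. For smooth losses, the same construction shows that gradient descent is optimal up to logarithmic factors already in dimension $O(\log^2(1/\eps))$.
\end{abstract}

\begin{IEEEkeywords}
Federated learning, device selection, nonsmooth nonconvex optimization, round complexity, lower bounds
\end{IEEEkeywords}

\section{Introduction}
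Federated learning trains a model on data that stay on edge devices \cite{mcmahan,fedprox}. In each round, a server contacts a few devices, waits for their replies, and updates the model. Rounds are slow, so their number largely determines the training time.

Nguyen \textit{et al.} \cite{folb} proposed to save rounds by favoring devices whose gradients align with the global gradient. Their algorithm \textsf{FOLB} samples uniformly and imitates the favorable selection through its aggregation weights. They bound the decrease of a smooth nonconvex loss in a single round, and they leave open what can be gained by coordinating selections over many rounds. Behind this lies a more basic question: \emph{with $K$ devices per round, how few rounds can any algorithm use?}

In this paper, we answer that question, up to logarithmic factors, without assuming convexity or smoothness. Neither property holds for neural networks with ReLU activations or max-pooling. For such losses, the standard goal is a $(\delta,\eps)$-stationary point, meaning that some average of gradients within distance $\delta$ has norm at most $\eps$ \cite{goldstein,zhang20}.

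With one device per round, order $\delta^{-1}\eps^{-3}$ rounds suffice \cite{cmo}. We show that additional devices give a linear speedup until the number of rounds reaches $d^{1/3}\delta^{-1}\eps^{-1}$. Beyond that point, more devices, better selection and local training can save only logarithmic factors in the worst case.

\subsection{Outline and Summary of Contributions}
\begin{itemize}
\item We propose \method{} (federated optimization with likelihood ratios). It reaches the rate in the abstract with one gradient per selected device and $O(Kd)$ server operations per round (Section~\ref{sec:alg}).
\item We prove a lower bound that matches up to logarithmic factors and covers adaptive device selection and local training. The hard instance reuses its coordinates, so the bound holds even when the number of rounds far exceeds the dimension (Section~\ref{sec:lower}).
\item We extend the lower bound to smooth losses in polylogarithmic dimension (Section~\ref{sec:smooth}).
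\end{itemize}
All results are theoretical, and their proofs are in the appendix.

\subsection{Related work}
Device selection has been studied through gradient alignment \cite{folb}, local loss values \cite{cho}, update norms \cite{chen} and selection costs \cite{jiang}. These analyses, like the round lower bounds of \cite{patel}, assume smooth losses.

For Lipschitz nonconvex functions, getting close to a point with a small subgradient is intractable \cite{ks22}. A $(\delta,\eps)$-stationary point can be found with about $\Delta G^2/(\delta\eps^3)$ sequential gradient queries \cite{zhang20,davis}. Cutkosky \textit{et al.} \cite{cmo} obtained this rate with stochastic gradients and showed that it is optimal for them in high dimension. Kornowski \cite{korn26} recently proved further query lower bounds for nonsmooth nonconvex optimization. With large batches, gradient descent on a randomized smoothing of the loss \cite{dbw,lin} takes $O(\sqrt d\,\Delta G/(\delta\eps^2))$ rounds. To our knowledge, no earlier work determines the optimal number of rounds as a function of $d$ and $K$.

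The study of parallel convex optimization began with Nemirovski \cite{nem} and continued in \cite{dbw,bjlls,resque}. Liu \cite{liu} treats weakly convex functions in very high dimension and in dimension one. For smooth nonconvex functions, the tight lower bounds of \cite{cdhs,acdfsw,zhou} use dimension polynomial in $1/\eps$, whereas gradient descent can be beaten in constant dimension \cite{vavasis,bm}.

Several of our tools are borrowed. Learning the model increment by online gradient descent is due to \cite{cmo}. Reusing Gaussian samples through likelihood ratios is due to \cite{bjlls,resque}, where acceleration for convex functions also produces a factor $d^{1/3}$. Our midpoint step is the classical averaging of an iteration with its starting point, which is also used in \cite{lookahead}. The lower bound uses Nemirovski's staggered offsets \cite{nem}, the alternation of a chain between two machines \cite{as}, and rarely revealed random directions \cite{cdhs,acdfsw}. Its recursion resembles checkpointing in reversible computation \cite{bennett}. The new elements are a potential function that yields acceleration without convexity, and a recursive hard instance that has no early stationary points.

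\section{Preliminaries and Modeling Assumptions}

\subsection{System and Learning Model}
There are $N$ devices. Device $k$ has a locally Lipschitz loss $F_k:\mathbb{R}^d\to\mathbb{R}$, and the global loss is
\[
f(w)=\frac1N\sum_{k=1}^N F_k(w).
\]
All norms are Euclidean, and $[m]=\{1,\dots,m\}$. Locally Lipschitz functions are differentiable almost everywhere. The Clarke subdifferential $\partial f(w)$ is the convex hull of the limits of gradients along sequences converging to $w$. It does not change if these sequences must avoid a given null set \cite[Theorem 2.5.1]{clarke}.

\begin{definition}[Goldstein stationarity]
Let $\partial_\delta f(w)$ be the convex hull of $\bigcup_{\norm{x-w}\le\delta}\partial f(x)$, which is compact. The point $w$ is $(\delta,\eps)$-stationary if $\partial_\delta f(w)$ contains a vector of norm at most $\eps$.
\end{definition}

\subsection{Federated Learning Algorithms}
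\begin{definition}[$(K,Q)$-algorithm]
In each round, the server selects a multiset of at most $K$ devices and sends each one a message. Each selected device makes at most $Q$ adaptive queries to its own loss and replies. A query at $w$ reveals the germ of that loss at $w$, and hence its value and all generalized derivatives there. After the last round, the server outputs a point. All choices may be randomized and may use everything that the party making them has seen. Messages and computation are unrestricted.
\end{definition}

This class contains \textsf{FedAvg} \cite{mcmahan}, \textsf{FedProx} \cite{fedprox} and \textsf{FOLB} \cite{folb} with gradient-based local solvers. It also contains selection rules that plan over many rounds.

\subsection{ML Model Assumptions}
\noindent\textbf{Assumption 1 (bounded gap).} $f(0)-\inf f\le\Delta$.

\smallskip
\noindent\textbf{Assumption 2 (bounded mean-square gradients).} $\frac1N\sum_k\norm{\nabla F_k(w)}^2\le G^2$ for almost every $w$. In particular, $f$ is $G$-Lipschitz.

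\smallskip
No other similarity between devices is assumed. We work in the usual range $\eps\le G$ and $\delta\le\Delta/G$. Let $R^\star$ be the least number of rounds in which some $(K,Q)$-algorithm outputs a $(\delta,\eps)$-stationary point with probability at least $2/3$, for all losses satisfying Assumptions 1 and 2.

\smallskip
\textbf{Technical approach:} From a point that is not stationary, a move of length $\delta$ in the right direction lowers the loss by $\delta\eps$. The difficulty is to learn that direction. Suppose that we travel this distance in $T$ rounds, using increments of length $D\approx\delta/T$. Gaussian perturbations of norm about $\delta$ let the server correct the increment by $\rho\approx\delta/\sqrt d$ without further communication. We show that these corrections add up like orthogonal vectors, so about $D^2/\rho^2$ of them are enough. Setting $T=D^2/\rho^2$ gives $T\approx d^{1/3}$. The lower bound forces every algorithm to pay this price about $\Delta/(\delta\eps)$ times.

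\section{\method{}: Aggregation with Likelihood Ratios}
\label{sec:alg}

\subsection{Reusing Device Gradients}
Let $f_\rho(w)=\E f(w+\rho\xi)$ with $\xi\sim\mathcal N(0,I)$. At the current model $w$, define
\begin{equation}
\label{eq:gamma}
\gamma(u)=\int_0^1\nabla f_\rho(w+su)\,ds,\qquad\text{so that}\qquad f_\rho(w+u)-f_\rho(w)=\ip{\gamma(u)}{u}.
\end{equation}
The server holds a tentative increment $\bar u$. For each $i\in[K]$ it independently draws a uniform device $k_i$, a uniform $s_i\in[0,1]$ and $\xi_i\sim\mathcal N(0,I)$. It then requests
\begin{equation}
\label{eq:query}
g_i=\nabla F_{k_i}(w+s_i\bar u+\rho\xi_i).
\end{equation}
After the replies arrive, it can assess a different increment $u$ through the weights
\begin{equation}
\label{eq:weight}
\omega_i(u)=\exp\Big(\frac{s_i\ip{\xi_i}{u-\bar u}}{\rho}-\frac{s_i^2\norm{u-\bar u}^2}{2\rho^2}\Big).
\end{equation}
The following lemma is the re-weighting principle of \cite{bjlls,resque}, applied along a segment.

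\begin{lemma}
\label{lem:weight}
For fixed $u$ with $\norm{u-\bar u}\le\rho$, we have $\E[\omega_i(u)g_i]=\gamma(u)$ and $\E\norm{\omega_i(u)g_i}^2\le3G^2$.
\end{lemma}

\subsection{Proposed \method{} Algorithm}
Algorithm~\ref{alg} uses the replies one at a time to improve the increment. It stops early if the increment leaves the ball on which Lemma~\ref{lem:weight} applies. We write $\mathrm{Proj}_D$ for the projection onto the ball of radius $D$ about the origin.

\begin{algorithm}[ht]
\caption{\method{}}
\label{alg}
\DontPrintSemicolon
\KwIn{$K,M,T,D,\rho,\eta$}
$w\leftarrow0$\;
\For{epoch $m=1,\dots,M$}{
 $w^m\leftarrow w$ and $\bar u\leftarrow0$\;
 \For{round $t=1,\dots,T$}{
  Server collects $g_1,\dots,g_K$ as in \eqref{eq:query}\;
  $u_1\leftarrow\bar u$ and $\tau\leftarrow0$\;
  \While{$\tau<K$ and $\norm{u_{\tau+1}-\bar u}\le\rho$}{
   $\tau\leftarrow\tau+1$\;
   $u_{\tau+1}\leftarrow\mathrm{Proj}_D\big(u_\tau-\eta\,\omega_\tau(u_\tau)g_\tau\big)$\;
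  }
  Server draws $j$ uniformly from $[K]$ and, if $j\le\tau$, sets $w\leftarrow w+u_j$\;
  $\bar u\leftarrow(\bar u+u_{\tau+1})/2$\;
 }
}
\Return{$w^m$ for a uniformly random $m\in[M]$}
\end{algorithm}

A round that stops early discards some replies and may leave the model unchanged. The midpoint update of $\bar u$ turns such a round into progress. It is the source of the negative term in the next lemma.

\begin{lemma}
\label{lem:round}
Condition on the state $(w,\bar u)$ before a round, and let $(w^+,\bar u^+)$ be the state after it. Fix $v$ with $\norm v\le D$, and put $\Phi(w,\bar u)=f_\rho(w)+\norm{\bar u-v}^2/(\eta K)$. Then
\begin{equation}
\label{eq:round}
\E\,\Phi(w^+,\bar u^+)\le\Phi(w,\bar u)+\frac1K\E\sum_{i\le\tau}\ip{\gamma(u_i)}{v}-\frac{\rho^2}{4\eta K}\Pr[\tau<K]+\frac{3\eta G^2}{2}.
\end{equation}
\end{lemma}

\subsection{Convergence Rate}
\begin{theorem}
\label{thm:upper}
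Let $\nu=\sqrt d+\sqrt{2\ln(16G/\eps)}$. Suppose that $KT\ge96G^2/\eps^2$, and that either $T^3\ge32\nu^2$ or $K=1$. Set
\[
M=\Big\lceil\frac{24\Delta}{\delta\eps}\Big\rceil,\qquad D=\frac{\delta}{2T},\qquad\rho=\frac{\delta}{2\nu},\qquad\eta=\frac{8D}{\eps KT}.
\]
Under Assumptions 1 and 2, \method{} outputs a $(\delta,\eps)$-stationary point with probability at least $2/3$. Consequently, for all $N,K,Q\ge1$,
\[
R^\star=O\bigg(\frac{\Delta}{\delta\eps}\Big(\frac{G^2}{K\eps^2}+\min\Big\{\frac{G^2}{\eps^2},\,\big(d+\ln(G/\eps)\big)^{1/3}\Big\}\Big)\bigg).
\]
\end{theorem}

\textbf{Comparison:} With many devices, Theorem~\ref{thm:upper} improves on smoothed gradient descent by a factor of about $d^{1/6}G/\eps$. It also beats the $\sqrt d\,\Delta/(\delta\eps)$ rounds that one would expect from moving one smoothing radius per round. As long as the term $G^2/(K\eps^2)$ dominates, the total number of gradients is $O(\Delta G^2/(\delta\eps^3))$, the same as for the sequential method of \cite{cmo}.

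\section{A Matching Lower Bound for All Algorithms}
\label{sec:lower}

\subsection{The Optimal Number of Rounds}
\begin{theorem}
\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $\ell=\ln\big(3KQ\Delta G/(\delta\eps^2)\big)$. If $N\ge2$, $d\ge C\ell^2$ and $G/\eps\ge C\ell^2$, then
\[
R^\star\ge\frac{c}{\ell^6}\cdot\frac{\Delta}{\delta\eps}\Big(\frac{\min\{N,G^2/\eps^2\}}{K}+\min\Big\{\frac{G^2}{\eps^2},\,d^{1/3}\Big\}\Big).
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result.

\begin{corollary}
\label{cor:main}
Under the conditions of Theorem~\ref{thm:lower}, if $N\ge G^2/\eps^2$, then up to a factor $O(\ell^6)$,
\[
R^\star=\frac{\Delta}{\delta\eps}\Big(\frac{G^2}{K\eps^2}+\min\Big\{\frac{G^2}{\eps^2},\,d^{1/3}\Big\}\Big).
\]
\end{corollary}

\textbf{Implications for device selection.} Uniform sampling with a single local gradient is nearly optimal in the worst case. The speedup is linear in $K$ up to $K\approx G^2/(\eps^2d^{1/3})$ and then stops. The second term remains when $K=N$, so it also applies to rules that poll every device before selecting.

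\textbf{Implications for parallel optimization.} Consider a single $G$-Lipschitz function and $Q$ exact queries per round, where $Q$ is polynomial in the parameters and at least $G^2/\eps^2$. Such a round can be simulated by two devices with $N=K=2$. Theorem~\ref{thm:lower}, together with Theorem~\ref{thm:upper} for $N=1$, therefore shows that the optimal number of rounds is $\frac{\Delta}{\delta\eps}\min\{G^2/\eps^2,d^{1/3}\}$ up to logarithmic factors.

\subsection{One Stage of the Hard Instance}
We build the instance at unit scale. Fix integers $H\ge8$, $n\ge2$ and $P\ge1$ with $d\ge\max\{4n,2H\}$ and $N\ge2P$. Put
\[
W=128H,\qquad V=25W,\qquad\kappa=W/n.
\]
Split $w\in\mathbb{R}^d$ into blocks $w_0,\dots,w_H$. Blocks $1,\dots,H$ have dimension $\lfloor d/(2H)\rfloor$ each, and block $0$ has the remaining coordinates. Let $B_0=20W$ and $B_h=2^{h+4}$ for $h\ge1$. We write $z=\Pi w$ for the point obtained by projecting each block $w_h$ onto the ball of radius $B_h$ about the origin.

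Take a complete binary tree of height $H$, with leaves $J=0,\dots,2^H-1$ from left to right. Each leaf is one stage. It carries independent, uniformly random orthonormal vectors $v_{J,1},\dots,v_{J,2n}$ in block $0$. With $c_j=\sqrt n\,\ip{v_{J,j}}{z_0}$, its progress function is
\begin{equation}
\label{eq:leaf}
\phi_J(z)=22W+\min_{1\le i\le n}\ \max_{i\le j\le2n}\big(c_j+(2i-j)\kappa\big).
\end{equation}
As in \cite{nem}, the offsets expose the vectors one at a time. The inner maximum keeps $\phi_J$ positive even if an algorithm makes some $c_j$ very negative. This lets us stack the stages without overlap.

\subsection{Chaining Stages in a Fixed Dimension}
Let $V_h=(2^{h+2}-3)V$, so that $V_0=V$ and $V_h=2V_{h-1}+3V$. An internal node $I$ of height $h$ carries an independent uniform unit vector $a_I$ in block $h$. If its left and right children are $I_0$ and $I_1$, define
\begin{gather}
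\alpha_I(z)=V_{h-1}-B_h+\ip{a_I}{z_h},\qquad\beta_I(z)=V\big(\ip{a_I}{z_h}-B_h/4\big),\nonumber\\
\phi_I=\max\Big\{\min\{\phi_{I_0},\,\alpha_I\},\ \min\{\beta_I,\,V_{h-1}+3V+\phi_{I_1}\}\Big\}.
\label{eq:node}
\end{gather}
When the left subtree is nearly finished, $\alpha_I$ reveals $a_I$. Moving block $h$ along $a_I$ then raises $\beta_I$, which records the progress made. The lower blocks are now free for use by the right subtree.

Let $\phi$ and $a$ be the function and the vector at the root. The global loss is
\[
f(w)=-\phi(\Pi w)+\Psi(w),\qquad\Psi(w)=(V+1)\sum_{h=0}^H\max\{\norm{w_h}-B_h,0\}.
\]
The next lemma shows that finding a stationary point requires finding $a$.

\begin{lemma}
\label{lem:nostat}
If $|\ip{a}{(\Pi w)_H}|<B_H/8$, then every vector in $\partial_{1/2}f(w)$ has norm at least $1/(20\sqrt H)$.
\end{lemma}

\subsection{Distributing the Loss over Devices}
We use $2P$ types of device, indexed by $(p,b)\in[P]\times\{0,1\}$. Draw independent uniform labels $\pi_J\in[P]$ for $J\in\mathbb{Z}$. Type $(p,b)$ \emph{owns} a real number $t$ if $\pi_{\lfloor t/(4V)\rfloor}=p$ and $\lfloor t/\kappa+1/2\rfloor\equiv b\pmod 2$. Its loss is
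\[
F_{p,b}(w)=-\chi_{p,b}\big(\phi(\Pi w)\big)+\Psi(w),\qquad\chi_{p,b}(t)=2P\int_0^t\mathbf 1[(p,b)\text{ owns }s]\,ds.
\]
Every number has exactly one owner, so these losses average to $f$. To obtain $N$ devices, take $m=\lfloor N/(2P)\rfloor$ copies of each type, multiply their losses by $N/(2Pm)\le2$, and give any remaining devices zero loss.

\begin{lemma}
\label{lem:size}
The function at every node of the tree is positive. The instance has $f(0)-\inf f\le12V2^H$, and its local gradients have mean square $O(PnH^3)$ almost everywhere.
\end{lemma}

To pass stage $J$, the server must first find the label $\pi_J$. It must then alternate about $n$ times between the two types with that label.

\begin{proposition}
\label{prop:hide}
There is an absolute constant $c_0>0$ with the following property. Suppose that
\begin{equation}
\label{eq:cond}
R<\frac{2^H}{32}\max\Big\{n,\frac PK\Big\}\qquad\text{and}\qquad(RKQ+1)(2n+H)\exp\Big(-\frac{c_0d}{\max\{n^3,H\}}\Big)\le\frac1{20}.
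\end{equation}
Then the output $w$ of any $(K,Q)$-algorithm with $R$ rounds satisfies $|\ip a{(\Pi w)_H}|<B_H/8$ with probability at least $4/5$. For $n=2$, this holds even if each query reveals the local loss on the open unit ball around the query point.
\end{proposition}

\section{Handling Smooth Losses}
\label{sec:smooth}
The analysis in \cite{folb} assumes Lipschitz gradients. Smoothing our instance gives a lower bound for that case, with the usual notion of stationarity.

\begin{theorem}
\label{thm:smooth}
There are absolute constants $c,C>0$ such that the following holds. Let $\ell=\ln(3KQL\Delta G/\eps^3)$ with $\eps\le G$ and $\eps^2\le L\Delta$. Suppose that $N\ge2$, $d\ge C\ell^2$, $G/\eps\ge C\ell^2$ and $L\Delta/\eps^2\ge C\ell^5$. Consider losses that satisfy Assumptions 1 and 2 and for which $\nabla f$ is $L$-Lipschitz. Any $(K,Q)$-algorithm that finds $w$ with $\norm{\nabla f(w)}\le\eps$ with probability at least $2/3$ on all such losses uses at least
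\[
\frac{c}{\ell^9}\cdot\frac{L\Delta}{\eps^2}\Big(1+\frac{\min\{N,G^2/\eps^2\}}K\Big)
\]
rounds. The bound $c\,\ell^{-9}L\Delta/\eps^2$ holds even if every $\nabla F_k$ is $L$-Lipschitz.
\end{theorem}

\textbf{Comparison:} For $N\ge G^2/\eps^2$, minibatch stochastic gradient descent with uniform sampling matches this bound up to logarithmic factors \cite{gl}. Similar rates were known in dimension polynomial in $1/\eps$ \cite{cdhs,acdfsw,zhou}. Taking $N=K=2$, $Q=1$ and $G=\sqrt{L\Delta}$ shows that gradient descent is nearly optimal for a single smooth function in dimension $O(\log^2(L\Delta/\eps^2))$. Thus the polynomial gains available in constant dimension \cite{vavasis,bm} have disappeared by then.

\section{Conclusion}
We have determined, up to logarithmic factors, how many rounds federated learning needs for nonconvex Lipschitz losses on a large population. Uniform sampling with re-weighted aggregation attains the optimal rate, and neither adaptive selection nor local training improves it substantially in the worst case.

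Our bounds do not exclude gains from selection on favorable data. They leave open the exact logarithmic factors and the full dependence on $K$ when $N<G^2/\eps^2$. They also assume that devices access their losses through queries, and it would be interesting to remove that assumption.

\appendix

\subsection{Proof of Lemma~\ref{lem:weight}}
\begin{proof}
Condition on $s_i$, and put $\theta=s_i(u-\bar u)/\rho$, so that $\norm\theta\le1$. The weight \eqref{eq:weight} is the density of $\mathcal N(\theta,I)$ with respect to $\mathcal N(0,I)$, evaluated at $\xi_i$. Averaging over $k_i$ and $\xi_i$ therefore gives
\[
\E[\omega_i(u)g_i\mid s_i]=\E_\xi\nabla f(w+s_iu+\rho\xi)=\nabla f_\rho(w+s_iu).
\]
Averaging over $s_i$ gives $\gamma(u)$. For the second moment, average over $k_i$ first and use Assumption 2. This leaves $G^2\,\E[\omega_i(u)^2\mid s_i]=G^2\exp(\norm\theta^2)\le3G^2$.
\end{proof}

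\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Write $\hat g_i=\omega_i(u_i)g_i$ for $i\le\tau$. Since projection is nonexpansive,
\[
\norm{u_{i+1}-v}^2\le\norm{u_i-v}^2-2\eta\ip{\hat g_i}{u_i-v}+\eta^2\norm{\hat g_i}^2.
\]
The midpoint update satisfies
\[
\norm{\bar u^+-v}^2=\tfrac12\norm{\bar u-v}^2+\tfrac12\norm{u_{\tau+1}-v}^2-\tfrac14\norm{u_{\tau+1}-\bar u}^2.
\]
Sum the inequality over $i\le\tau$ and substitute the identity. This gives
\begin{equation}
\label{eq:regret}
\sum_{i\le\tau}\ip{\hat g_i}{u_i-v}\le\frac{\norm{\bar u-v}^2-\norm{\bar u^+-v}^2}{\eta}-\frac{\norm{u_{\tau+1}-\bar u}^2}{4\eta}+\frac\eta2\sum_{i\le\tau}\norm{\hat g_i}^2.
\end{equation}

Both $u_i$ and the event $\{i\le\tau\}$ are determined by the first $i-1$ samples, and $\norm{u_i-\bar u}\le\rho$ on that event. By Lemma~\ref{lem:weight}, we may replace $\hat g_i$ by $\gamma(u_i)$ in the expectation of the left side, and the last sum has expectation at most $3KG^2$. If $\tau<K$, then $\norm{u_{\tau+1}-\bar u}>\rho$. Finally, the uniform choice of $j$ and \eqref{eq:gamma} give
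\[
\E f_\rho(w^+)-f_\rho(w)=\frac1K\E\sum_{i\le\tau}\ip{\gamma(u_i)}{u_i}.
\]
Taking expectations in \eqref{eq:regret} and dividing by $K$ yields \eqref{eq:round}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
The parameters satisfy
\begin{equation}
\label{eq:params}
\frac{D^2}{\eta K}=\frac{\eps DT}{8},\qquad\frac{3\eta G^2}{2}\le\frac{\eps D}{8},\qquad\frac{\rho^2}{4\eta K}=\eps D\,\frac{T^3}{32\nu^2}.
\end{equation}
Condition on the starting point $w^m$ of an epoch, and let $w^{m+1}$ be its final point.

\emph{$\bullet$ If $w^m$ is not $(\delta,\eps)$-stationary:} Let $e$ be the unit vector along the shortest element of $\partial_\delta f(w^m)$. Then $\ip ge>\eps$ for every $g\in\partial_\delta f(w^m)$. Every point $x=w+su_i$ that arises in the epoch, with $s\in[0,1]$, lies within $TD=\delta/2$ of $w^m$. By Gaussian concentration, $\norm{\rho\xi}\le\delta/2$ except with probability at most $\eps/(16G)$. Hence
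\[
\ip{\nabla f_\rho(x)}{e}\ge\eps-\frac{\eps}{16G}(\eps+G)\ge\frac{7\eps}{8},
\]
and the same bound holds for $\ip{\gamma(u_i)}e$.

Apply Lemma~\ref{lem:round} with $v=-De$. The term involving $v$ in \eqref{eq:round} is at most $-\frac78\eps D\Pr[\tau=K]$. The next term is at most $-\eps D\Pr[\tau<K]$. This follows from \eqref{eq:params} when $T^3\ge32\nu^2$, and it is trivial when $K=1$, because then $\tau=K$ always. So each round lowers $\E\Phi$ by at least $\frac34\eps D$. The epoch starts with $\bar u=0$, and therefore
\[
\E f_\rho(w^{m+1})-f_\rho(w^m)\le\tfrac18\eps DT-\tfrac34\eps DT=-\tfrac5{16}\delta\eps.
\]

\emph{$\bullet$ If $w^m$ is $(\delta,\eps)$-stationary:} Lemma~\ref{lem:round} with $v=0$ gives $\E f_\rho(w^{m+1})-f_\rho(w^m)\le\frac1{16}\delta\eps$.

Let $q$ be the probability that the output is not stationary. We have $f_\rho(0)-\inf f_\rho\le\Delta+G\rho\sqrt d\le\frac32\Delta$. Summing over the epochs gives
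\[
\frac{M\delta\eps}{16}\big(5q-(1-q)\big)\le\frac32\Delta,
\]
so $q\le1/3$. The algorithm uses $MT$ rounds. The bound on $R^\star$ follows by running it with $K$ devices or with one, whichever permits the smaller $T$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:size}}
\begin{proof}
At a leaf, $\sum_{j>n}c_j^2\le nB_0^2$, so some $j>n$ has $c_j\ge-20W$. This $j$ appears in every inner maximum of \eqref{eq:leaf}, and $(2i-j)\kappa>-2W$. Hence $\phi_J>0$. At an internal node of height $h$,
\begin{equation}
\label{eq:alpha}
0<V_{h-1}-2B_h\le\alpha_I\le V_{h-1},
\end{equation}
because $V_{h-1}\ge2^{h-1}V$ and $V>64$. Positivity follows by induction from \eqref{eq:node}.

At the root, $\phi\le\max\{V_{H-1},\frac34VB_H\}=12V2^H$. Since $f(0)<0$ and $\Psi\ge0$, this bounds the gap.

The function $\phi\circ\Pi$ is $\max\{\sqrt n,V\}$-Lipschitz, and $\Psi$ is $(V+1)\sqrt{H+1}$-Lipschitz. Away from countably many breakpoints, one $\chi_{p,b}$ has slope $2P$ and the others have slope $0$. On the preimage of the breakpoints, each $\chi_{p,b}\circ\phi\circ\Pi$ has gradient zero almost everywhere. The mean square of the gradients over the types is therefore at most
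\[
4P\max\{n,V^2\}+2(V+1)^2(H+1)=O(PnH^3).
\]
Passing to $N$ devices at most doubles it.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:nostat}}
\begin{proof}
Let $\mathcal B$ be the open unit ball about $w$, and let $Z=\Pi\mathcal B$. The set $Z$ has diameter at most $2$. We construct one direction along which $f$ decreases throughout $\mathcal B$.

For $z\in Z$, evaluate $\phi(z)$ from the root downward. At each maximum or minimum, follow an argument that attains it, breaking ties by a fixed rule. The resulting path ends at some $\alpha_I$ or $\beta_I$, or at a term $(i,j)$ of a leaf. We call that affine function \emph{active} at $z$.

\emph{$\bullet$ All paths lie on one branch.} We claim that $\phi_I(z)\le V_h$ at each node $I$ of height $h$ on the path. At the root, $\ip a{z_H}<B_H/8+1<B_H/4$. So its $\beta$ term is negative, and $\phi(z)\le V_{H-1}$ by \eqref{eq:alpha}. Now suppose that the claim holds at an internal node $I$.

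If the path takes the first minimum in \eqref{eq:node}, then both minima are at most $V_{h-1}$. Since $\phi_{I_1}>0$, this forces $\beta_I(z)\le V_{h-1}$. If the path then enters $I_0$, we also have $\phi_{I_0}(z)\le V_{h-1}$. If instead the path enters $I_1$, then $\beta_I(z)>V_{h-1}+3V$ and $\phi_{I_1}(z)\le V_h-V_{h-1}-3V=V_{h-1}$. This proves the claim.

The function $\beta_I$ varies by at most $2V$ on $Z$. Hence it is impossible for one point of $Z$ to enter $I_0$ while another enters $I_1$. So at each height there is at most one node at which paths end.

\emph{$\bullet$ Choosing the direction.} In each block we set
\[
e_h=t_h-z'_h/B_h,
\]
where $\norm{t_h}\le3/4$ and the point $z'\in Z$ may depend on $h$. If no path ends at height $h$, take $t_h=0$ and any $z'$.

Suppose that a path ends at an internal node $I$ of height $h$. Let $z'$ be a point with such a path, and take $t_h=\frac34a_I$. Whether $\alpha_I$ or $\beta_I$ is active, the previous step gives $\beta_I(z')\le V_h$. Thus $\ip{a_I}{z'_h}\le B_h/2$, and $\ip{a_I}{e_h}\ge1/4$.

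Suppose that a path ends at a leaf $J$. Among all points of $Z$ with such a path, choose $z'$ so that its active term $(i_0,j_0)$ has the smallest second index. Since $\phi_J(z')\le25W$, the inner maximum for $i_0$ in \eqref{eq:leaf} is at most $3W$. Hence
\[
c_j(z')\le3W+(j-2i_0)\kappa\le5W\qquad\text{for all }j\ge j_0.
\]
Take $t_0=\frac{7}{20\sqrt n}\sum_{j=1}^{2n}v_{J,j}$, which has norm less than $1/2$. Every index $j$ that is active somewhere in $Z$ has $j\ge j_0$, so
\[
\ip{\sqrt n\,v_{J,j}}{e_0}=\frac{7W-c_j(z')}{20W}\ge\frac1{10}.
\]

In all cases, if a function that is active at some $z\in Z$ has gradient $g$ in block $h$, then
\begin{equation}
\label{eq:active}
\ip g{e_h}\ge\frac1{10}\qquad\text{and}\qquad\ip g{z_h/B_h}\ge-V.
\end{equation}
For $\alpha_I$ and $\beta_I$, the second inequality holds because $\norm g\le V$. For a leaf term, it holds because $\phi_J>0$ and $(2i-j)\kappa\le W$ imply $c_j\ge-23W$.

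\emph{$\bullet$ Verifying descent.} Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. So for almost every $x\in\mathcal B$, we can compute $\nabla(\phi\circ\Pi)(x)$ from the function that is active at $z=\Pi x$. We may also assume that $\norm{x_h}\ne B_h$ for all $h$.

If $\norm{x_h}>B_h$, put $\hat x_h=x_h/\norm{x_h}=z_h/B_h$. Then
\[
\ip{\hat x_h}{e_h}\le\frac34-1+\frac2{B_h}\le-\frac18.
\]
Thus every block other than the active one contributes a nonnegative amount to $-\ip{\nabla f(x)}e$. If the active block is inside its ball, it contributes at least $1/10$ by \eqref{eq:active}. If it is outside, put $\theta=B_h/\norm{x_h}<1$. Differentiating the projection shows that it contributes
\[
\theta\ip g{e_h}-\big(V+1+\theta\ip g{\hat x_h}\big)\ip{\hat x_h}{e_h}\ge\frac18.
\]
Therefore $\ip{\nabla f(x)}e\le-1/10$ almost everywhere in $\mathcal B$, and the same inequality holds for every element of $\partial_{1/2}f(w)$. The lemma follows because $\norm e\le\frac74\sqrt{H+1}\le2\sqrt H$.
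\end{proof}

\subsection{Proof of Proposition~\ref{prop:hide}}
We first identify stages that cannot be skipped. Call a leaf $J$ \emph{usable} if it lies in the left half of the tree and has the following property. Whenever $J$ lies in the left subtree of a node of height $h$, the number $q$ of leaves of that subtree to the right of $J$ satisfies $(q+1)W>2B_h$.

A node of height $h$ rules out at most $2B_h/W=2^h/(4H)$ leaves, and there are $2^{H-h}$ such nodes. Hence at least $2^H/2-2^H/4=2^H/4$ leaves are usable.

Order the nodes so that each internal node comes after its left subtree and before its right subtree. Fix a usable leaf $J$ and $0\le k<n$. The \emph{known} vectors at $(J,k)$ are $v_{J,1},\dots,v_{J,k}$ and the vectors of all nodes before $J$. The \emph{hidden} vectors are $v_{J,j}$ for $j>k$, and $a_I$ for the ancestors $I$ that come after $J$. A point $w$ is \emph{generic} for $(J,k)$ if $z=\Pi w$ satisfies
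\begin{equation}
\label{eq:generic}
|c_j|<\kappa/2\quad\text{for }j>k,\qquad|\ip{a_I}{z_h}|<B_h/8\quad\text{for each hidden }a_I\text{ of height }h.
\end{equation}

\begin{lemma}
\label{lem:see}
There is a Lipschitz function $\phi_{J,k}\le4VJ+V$ that depends only on the known vectors and satisfies
\[
\chi_{p,b}\big(\phi(\Pi w)\big)=\chi_{p,b}\big(\phi_{J,k}(\Pi w)\big)
\]
for every generic $w$ and every type $(p,b)\ne(\pi_J,(k+1)\bmod2)$.
\end{lemma}

\begin{proof}
At a generic point, $c_j-j\kappa$ decreases and $c_j+j\kappa$ increases as $j$ runs over $j>k$. So all terms of \eqref{eq:leaf} with $i>k+1$ or $j>k+1$ can be dropped, and $\phi_J$ equals
\[
\psi=22W+\min_{i\le k+1}\ \max_{i\le j\le k+1}\big(c_j+(2i-j)\kappa\big).
\]
Taking $i=k+1$ shows that $\psi<24W$.

Let $I$ be $J$ or one of its ancestors. Let $o_I$ be $4V$ times the number of leaves below $I$ that lie to the left of $J$. We claim that, at generic points,
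\begin{equation}
\label{eq:form}
\phi_I=\max\big\{X_I,\min\{Y_I,\,o_I+\psi\}\big\},
\end{equation}
where $X_I$ and $Y_I$ depend only on the vectors of nodes before $J$, and $X_I\le o_I$ everywhere. At $I=J$, take $X_I=-\infty$ and $Y_I=+\infty$. Now let $I$ have height $h\ge1$.

Suppose that $J$ is below the left child $I_0$, with $q$ leaves of that subtree to its right. Then $o_I=o_{I_0}=V_{h-1}-V-4Vq$. By \eqref{eq:form} for $I_0$, usability and \eqref{eq:alpha},
\[
\phi_{I_0}<o_{I_0}+24W\le V_{h-1}-(q+1)W<\alpha_I.
\]
Also $\beta_I<0$ by \eqref{eq:generic}. Hence $\phi_I=\phi_{I_0}$, and the claim carries over.

Suppose that $J$ is below the right child $I_1$. Put $s=V_{h-1}+3V=o_I-o_{I_1}$. Distributing the minimum over the maximum in \eqref{eq:node} gives \eqref{eq:form} with
\[
X_I=\max\big\{\min\{\phi_{I_0},\alpha_I\},\,\min\{\beta_I,s+X_{I_1}\}\big\},\qquad Y_I=\min\{\beta_I,s+Y_{I_1}\}.
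\]
These have the required properties, which proves the claim.

Define $\phi_{J,k}$ at all points by the right side of \eqref{eq:form} at the root, with $c_{k+1}$ replaced by $0$. It depends only on known vectors and is at most $4VJ+23W$.

Each $\chi_{p,b}$ is nondecreasing, so it commutes with maxima and minima. It therefore suffices to check the terms that contain $c_{k+1}$, namely
\[
4VJ+22W+(2i-k-1)\kappa+c_{k+1}.
\]
Both $4V/\kappa$ and $22W/\kappa$ are even integers. As $c_{k+1}$ ranges over $(-\kappa/2,\kappa/2)$, such a term thus ranges over an interval owned by $(\pi_J,(k+1)\bmod2)$. Every other $\chi_{p,b}$ is constant on that interval.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Fix the random choices of the algorithm. We run it in a simulated game that draws the vectors only when they become known.

The state of the game is a pair $(J,k)$ with $J$ usable and $0\le k\le n-2$. It starts at the first usable leaf with $k=0$. In a round, call $(\pi_J,(k+1)\bmod2)$ the \emph{leading} type. Selected devices of the other types run first, with $\phi$ replaced by $\phi_{J,k}$ in their losses. If a device of the leading type is selected, we then draw $v_{J,k+1}$, run those devices with $\phi$ replaced by $\phi_{J,k+1}$, and increase $k$ by one. When $k$ reaches $n-1$, the next round starts at the next usable leaf with $k=0$. The game ends when no usable leaf remains.

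\emph{$\bullet$ The game is long.} Each usable leaf takes at least $n-1\ge n/2$ rounds. When leaf $J$ begins, all earlier answers involve only labels $\pi_{J'}$ with $J'<J$, by the upper bound on $\phi_{J',k}$ in Lemma~\ref{lem:see}. So $\pi_J$ is still uniform.

For $p\ne\pi_J$, the function $\chi_{p,b}$ is constant on $[4VJ,4V(J+1))$. A device with label $p$ therefore reveals nothing about $\pi_J$ beyond the fact that $\pi_J\ne p$. At most $P/2$ labels can be tried in $\lfloor P/(2K)\rfloor$ rounds. Hence, conditionally on the past, each leaf takes at least $\frac12\max\{n,P/K\}$ rounds with probability at least $1/2$.

There are at least $2^H/4\ge64$ usable leaves. By Azuma's inequality, at least a quarter of them take that long, except with probability $\exp(-8)$. By the first condition in \eqref{eq:cond}, the game is then unfinished after $R$ rounds.

\emph{$\bullet$ The simulation is accurate.} If $v$ is uniform on the unit sphere of an $m$-dimensional subspace and $\norm y\le1$, then $\Pr[|\ip vy|\ge t]\le2\exp(-mt^2/2)$. When a simulated query is made, each vector that is hidden for that query has such a conditional distribution. Here $m\ge d/4$ in block $0$ and $m\ge d/(4H)$ in the other blocks.

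Apply this with $t=1/(80n^{3/2})$ in block $0$ and $t=1/16$ elsewhere. There are at most $RKQ$ queries and one output, and each has at most $2n+H$ hidden vectors. For small enough $c_0$, the second condition in \eqref{eq:cond} shows that all these points satisfy \eqref{eq:generic} with both thresholds halved, except with probability $1/10$.

On that event, Lemma~\ref{lem:see} shows that the simulated and true losses agree near every query. For the leading type, we apply the lemma at $(J,k+1)$, where the excluded type has the opposite parity. If $n=2$, the halved thresholds make the whole unit ball around each query generic, since $\kappa/4>\sqrt2$ and $B_h/16>1$.

By induction over the queries, the true run coincides with the simulated one. The root vector $a$ is hidden in every state, so the output satisfies the claimed bound. The total failure probability is at most $1/10+\exp(-8)<1/5$.
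\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Replace each loss $F_k$ by $w\mapsto\sigma\lambda F_k(w/\lambda)$, where $\lambda=2\delta$ and $\sigma=40\eps\sqrt H$. Suppose that \eqref{eq:cond} holds. By Proposition~\ref{prop:hide} and Lemma~\ref{lem:nostat}, with probability at least $4/5$ every element of $\partial_\delta f$ at the output has norm at least $2\eps$. By averaging, the algorithm fails with that probability on some fixed instance. It remains to choose $H$, $n$ and $P$.

Let $H$ be the largest integer with
\begin{equation}
\label{eq:H}
12V2^H\sigma\lambda\le\Delta.
\end{equation}
The left side is a constant multiple of $H^{3/2}2^H\eps\lambda$. Since $\Delta/(\delta\eps)\ge G/\eps\ge C$, we have $8\le H\le2\ell$ and $2^H=\Omega\big(\Delta/(\delta\eps\ell^{3/2})\big)$.

By Lemma~\ref{lem:size}, Assumption 1 holds. Assumption 2 holds whenever $Pn\le\Gamma$, where $\Gamma=c_1G^2/(\eps^2\ell^4)$ and $c_1>0$ is a small absolute constant. We use two choices:
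\[
P=1,\quad n=\big\lfloor\min\{\Gamma,\,c_1(d/\ell)^{1/3}\}\big\rfloor,\qquad\text{or}\qquad n=2,\quad P=\big\lfloor\tfrac12\min\{\Gamma,N\}\big\rfloor.
\]
For large $C$, both satisfy $n\ge2$, $1\le P\le N/2$ and $d\ge\max\{4n,2H\}$.

If $R$ meets the first condition in \eqref{eq:cond}, then $(RKQ+1)(2n+H)\le\exp(O(\ell))$. Moreover, $d/\max\{n^3,H\}$ exceeds any prescribed multiple of $\ell$ once $c_1$ is small and $C$ is large. So the second condition holds as well. Thus $R^\star\ge2^H\max\{n,P/K\}/32$ for both choices, and averaging the two bounds proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}}
\begin{proof}
Build the instance with $n=2$ on $d_0=\lceil C_0\ell^2\rceil$ coordinates, where $C_0$ is a large constant and $C$ is much larger. The losses ignore all other coordinates. Replace each $F_k$ by its average $\bar F_k$ over the ball of radius $1/2$ in $\mathbb{R}^{d_0}$, and let $\bar f$ be the resulting global loss.

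The gradient bound of Lemma~\ref{lem:size} is preserved by Jensen's inequality. The gap bound is preserved because $\bar f(0)<0$ and $\inf\bar f\ge\inf f$. We have $\nabla\bar f(w)\in\partial_{1/2}f(w)$, so Lemma~\ref{lem:nostat} bounds $\norm{\nabla\bar f(w)}$ from below. A query to $\bar F_k$ can be answered from the values of $F_k$ on a unit ball, so Proposition~\ref{prop:hide} applies.

Averaging a $\Lambda$-Lipschitz function on $\mathbb{R}^{d_0}$ over a ball of radius $1/2$ gives a function with an $O(\sqrt{d_0}\,\Lambda)$-Lipschitz gradient \cite{dbw,lin}. For $f$ we have $\Lambda=O(H^{3/2})$. The same holds for each $F_k$ when $P=1$.

Now rescale as in the proof of Theorem~\ref{thm:lower}, with $\sigma=40\eps\sqrt H$ and $\lambda=C_1\eps\ell^3/L$, and choose $H$ by \eqref{eq:H}. The hypotheses give $8\le H\le2\ell$ and $2^H=\Omega\big(L\Delta/(\eps^2\ell^{9/2})\big)$. The gradient of the rescaled global loss has Lipschitz constant $O(\eps H^2\sqrt{d_0}/\lambda)$, which is at most $L$ for a large enough constant $C_1$.

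Take $P=\lfloor\frac12\min\{\Gamma,N\}\rfloor$ with $\Gamma=c_1G^2/(\eps^2\ell^4)$. As before, Assumptions 1 and 2 hold, and the choice of $C_0$ ensures the second condition in \eqref{eq:cond}. An algorithm with fewer than $2^H\max\{2,P/K\}/32$ rounds therefore outputs, with probability at least $4/5$, a point whose gradient has norm at least $2\eps$. This proves the first bound. Taking $P=1$ instead proves the second.
\end{proof}

\end{document}
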